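\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assume}[theorem]{Assumption}

\newcommand{\agt}{\mathcal{A}}
\newcommand{\tsk}{\mathcal{Q}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Distributed Task Allocation with Partially Unknown Rewards: Optimal Settling Time under Minimal Connectivity}
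\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a finite-time solution to the problem of dividing tasks among self-interested agents that see their rewards only through converging estimates. Mandal, Khajenejad and Mart\'inez proposed an asymptotic method for finding a Nash equilibrium (NE) of this problem, on a fixed graph with a known diameter bound and a common clock. We first show that, when rewards may be tied, no algorithm always converges to a single NE. We then introduce lexicographic bidding dynamics (LBD), which use no identifiers, clocks or parameters. Once the estimates single out the best agents and information has crossed the network twice, LBD plays an exact NE at every step, with or without ties. Links may be directed, time-varying and subject to unbounded delays. We prove that our connectivity condition is necessary, and that the time bound cannot be lowered by even one step. Finally, we give methods that use two numbers per task, or that respect limits on the number of tasks per agent.
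\end{abstract}

\section{Introduction}
A team that divides tasks among its members often has to do so while the members are still learning what each task is worth to them. An agent that gives way to a better offer then relies on an estimate that may already be out of date. If old offers are kept, an early overestimate can block the best agent forever. If they expire, a weak agent takes the task whenever the network is slow. Moreover, two equally good agents may each give way to the other and leave the task undone. We show that all three failures are avoided by a suitable ordering of the offers, with no knowledge of the network.

\paragraph{Literature review}
For known rewards, distributed auctions assign tasks by max-consensus on bids or prices~\cite{ZSP,CBH}. The problem with asymptotically known rewards is due to Mandal, Khajenejad and Mart\'inez~\cite{MKM}; all references to that work are to its arXiv version. Their algorithm, d-PBRAG, restarts an agreement routine periodically on a fixed strongly connected digraph. The period is common to all agents and exceeds twice the diameter. Their main result~\cite[Thm.~6.4]{MKM} states that the weights converge asymptotically to an NE. With step sizes tuned to the unknown rewards, they also state that the induced allocation settles at some finite time, for which no bound is given~\cite[Thm.~6.3]{MKM}.

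The underlying difficulty is that of tracking a changing maximum. The protocols in~\cite{DFG} either have a steady-state error or need a bound on the diameter. Finite-time tracking on a fixed digraph, for signals with bounded derivatives, is obtained in~\cite{FLMG}. The anonymous algorithm in~\cite{HOT} needs no global parameter, but assumes a fixed bidirectional graph and finitely-valued inputs that stop changing. Counters and timeouts are used in~\cite{AHH} to discard the values of departed agents. For constant inputs, max-consensus works whenever the arcs that occur infinitely often form a strongly connected graph; see~\cite{CM}. Anonymous agents can also use histories of values in place of names~\cite{DFT}, or exchange their complete views to compute general functions~\cite{GV}. We know of no earlier result that keeps such agents at an NE under ties, unbounded delays and estimates that never stop changing.

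\paragraph{Contributions}
Our main result is Theorem~\ref{th:main}. Let $\tau$ be a time after which a threshold separates the estimates of the best agents from those of the others. Let $F(s)$ be the time by which information present at time $s$ has reached everyone. Then LBD is at an exact NE for all $t\ge F(F(\tau))$. On a fixed graph of diameter $d$, this time is $\tau+2d$. In addition, no task is ever left unassigned. Table~\ref{tab:compare} compares this with~\cite{MKM}.

The theorem is sharp in three respects. Under ties, no algorithm can guarantee convergence to one NE, so \cite[Thm.~6.4]{MKM} needs an extra hypothesis (Section~\ref{sec:ties}). Finiteness of $F$ is necessary. The bound $F(F(\tau))$ is exactly optimal in the worst case, for every diameter (Section~\ref{sec:limits}).

The messages of LBD are lists, which may grow. With a common clock, Section~\ref{sec:short} reduces them to $O(\log t)$ numbers per task. If also $F(s)-s=o(s)$, two numbers per task suffice, which is the cost of d-PBRAG. Section~\ref{sec:cap} treats limits on the number of tasks per agent, left open in~\cite{MKM}, when the optimum is unique.

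\begin{table*}
\centering
\caption{Comparison of hypotheses and conclusions}
\label{tab:compare}
\begin{tabular}{|l||l|l|l|}\hline
 & d-PBRAG \cite[Thm.~6.4]{MKM} & LBD (Theorem~\ref{th:main}) & Two-number LBD (Theorem~\ref{th:two})\\ \hline\hline
Network & fixed digraph & $F(s)<\infty$ (necessary) & $F(s)-s=o(s)$\\ \hline
Shared knowledge & clock, diameter bound & none & clock\\ \hline
Estimates & convergent & eventually separated & eventually separated\\ \hline
Tied rewards & can fail (Example~\ref{ex:fail}) & allowed & allowed\\ \hline
NE reached & asymptotically & from time $F(F(\tau))$ (optimal) & in finite time\\ \hline
Numbers sent per task & $2$ & at most $t+1$ & $2$\\ \hline
\end{tabular}
\end{table*}

\section{Preliminaries}
This section fixes the notation and the communication model.

\subsection{Notations}
Time takes values in the non-negative integers, and intervals of time contain only integers. We write $\dist(\mathbf{x},\mathcal{S})$ for the $\ell_1$ distance from a point to a set, and $[x]_0^1$ for the projection of $x\in\mathbb{R}$ onto $[0,1]$. Finite lists of reals are ordered \emph{lexicographically}: $b\prec c$ if $b$ is a proper prefix of $c$, or if $b$ has the smaller entry at the first position where the two differ. This order is total.

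\subsection{Game theory}
In a game in strategic form, each player picks a strategy and receives a utility that depends on all the strategies. A profile of strategies is a \emph{Nash equilibrium} if no player can raise its utility by changing only its own strategy.

\subsection{Graph theory}
A \emph{network} on a finite set $\agt$ of agents specifies, for each $i\in\agt$ and $t\ge1$, a set
\[
\N_i(t)\subseteq\agt\times\{0,\dots,t-1\},\qquad (i,t-1)\in\N_i(t).
\]
Here $(j,s)\in\N_i(t)$ means that, at time $t$, agent $i$ receives what $j$ broadcast at time $s$. Thus messages may be lost, delayed, duplicated or reordered. Let $(j,s)\reach(i,t)$ denote the reflexive and transitive closure of this relation, which is the causal order of~\cite{LL}.

\begin{define}[Flooding time]
The \emph{flooding time} from $s$ is
\[
F(s):=\inf\{t\ge s\mid (j,s)\reach(i,t),\ \forall i,j\in\agt\}.
\]
We write $F^2(s):=F(F(s))$.
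\end{define}

Note that $(j,s)\reach(i,t)$ for every $t\ge F(s)$. A fixed strongly connected digraph has $F(s)=s+d$, where the diameter $d$ is the largest length of a shortest path. For a time-varying digraph without delays, $F$ is finite everywhere exactly when the arcs that occur infinitely often form a strongly connected graph.

\section{Problem Formulation}
We use the model of~\cite{MKM}. There are agents $\agt=\{1,\dots,n\}$ and tasks $\tsk=\{1,\dots,m\}$, and agent $i$ has reward $f_i(q)\ge0$ for task $q$. A partition $\Pt=(\V_1,\dots,\V_n)$ of $\tsk$, with empty parts allowed, is \emph{optimal} if it maximizes
\[
J(\Pt):=\sum_{i\in\agt}\sum_{q\in\V_i}f_i(q).
\]
The agents in $\dom^q:=\arg\max_i f_i(q)$ are \emph{dominating} for $q$. A partition is optimal exactly when it gives each task to a dominating agent. As in~\cite{MKM}, we assume that $\dom^q\ne\agt$ for every $q$.

In the \emph{weight game}, agent $i$ chooses the row $(w_i^q)_{q\in\tsk}$ of a matrix $\W\in[0,1]^{n\times m}$ and receives
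\[
U_i(\W):=\sum_{q\in\tsk}w_i^q\Big[f_i(q)-\max_{j\ne i}f_j(q)w_j^q\Big].
\]
Let $\NE$ be the set of its equilibria. We say that $i$ \emph{takes} $q$ if $w_i^q=1$.

\begin{lemma}[Equilibria of the weight game {\cite[Lem.~4.2]{MKM}}]\label{lem:ne}
$\W\in\NE$ if and only if, for every $q\in\tsk$, some $i\in\dom^q$ has $w_i^q=1$ and every $j\notin\dom^q$ has $w_j^q=0$.
\end{lemma}

At time $t$, agent $i$ sees only an estimate $z_i^q(t)\in\mathbb{R}$ of $f_i(q)$. The hypothesis in~\cite{MKM} is the following.

\begin{assume}[Converging estimates]\label{as:conv}
$z_i^q(t)\to f_i(q)$ for all $i\in\agt$ and $q\in\tsk$.
\end{assume}

Our main theorem needs less.

\begin{assume}[Eventual separation]\label{as:sep}
There are a time $\tau$ and reals $\theta^q$ such that $z_j^q(t)<\theta^q\le z_i^q(t)$ for all $q\in\tsk$, $i\in\dom^q$, $j\notin\dom^q$ and $t\ge\tau$.
\end{assume}

Let $\delta>0$ be the smallest difference between the rewards of a dominating and a non-dominating agent for the same task. Any time from which all errors are below $\delta/2$ can serve as $\tau$. So Assumption~\ref{as:sep} follows from Assumption~\ref{as:conv}, and it also allows persistent noise.

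\begin{assume}[Recurrent connectivity]\label{as:conn}
$F(s)<\infty$ for every $s$.
\end{assume}

The agents know none of $\tau$, $\theta^q$, $\delta$ and $F$. An \emph{algorithm} gives each agent a deterministic rule for computing its weights and its broadcast from the current time and from the estimates and messages it has seen so far. It is \emph{anonymous} if all agents use the same rule, which depends neither on $n$ nor on the identities of senders. It is \emph{sound} on a network if $\dist(\W(t),\NE)\to0$ whenever Assumption~\ref{as:conv} holds.

\begin{problem}\label{prob}
In this setting, determine
\begin{enumerate}
\item what form of convergence is possible under ties;
\item on which networks an NE can be reached, and how soon;
\item how much has to be communicated.
\end{enumerate}
\end{problem}

The tasks decouple until Section~\ref{sec:cap}. We omit the index $q$ when a single task is under discussion.

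\section{On Ties and Nash Equilibria}\label{sec:ties}
We begin with the first question. The proof is a diagonal argument of the kind used for identification in the limit~\cite{EG}.

\begin{theorem}[No convergence to a single equilibrium]\label{th:nopoint}
Let $n\ge3$, and let an algorithm be sound on some network. Then there are converging estimates for which $\W(t)$ has no limit on that network.
\end{theorem}
\begin{proof}
Take one task, $z_2\equiv1$, and $z_l\equiv0$ for $l\ge3$. Define $z_1$ in stages, with $z_1=1+(-1/2)^k$ during stage $k\ge1$. If stage $k$ lasted forever, soundness and Lemma~\ref{lem:ne} would give $w_1(t)\to1$ for even $k$, and $w_1(t)\to0$ for odd $k$. End the stage at a time when $w_1(t)$ is within $1/3$ of this limit. Weights do not depend on future estimates. So, in the resulting execution, $w_1(t)$ is infinitely often at least $2/3$ and infinitely often at most $1/3$, while $z_1(t)\to1$.
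\end{proof}

Hence the convergence claimed in~\cite[Thm.~6.4]{MKM} cannot hold for all tied instances. In fact, d-PBRAG may abandon a task.

\begin{example}[d-PBRAG under a tie]\label{ex:fail}
The update of d-PBRAG is
\[
w_i(t+1)=\Big[w_i(t)+\gamma_i(t)\Big(z_i(t)-\tfrac{M_i(t)+S_i(t)}{2}\Big)\Big]_0^1 .
\]
Time is split into periods $[kT,(k+1)T-1]$, with $T>2d+1$. During period $k$, the variables $M_i$ and $S_i$ take values among the samples $z_j(kT)$. After its first $2d$ steps, they equal the largest and the second largest sample~\cite[Lem.~6.1]{MKM}. The step size is $\alpha_i(k)\to0$ in those $2d$ steps, and $\beta_i(k)\to\infty$ in the rest of the period.

Take the complete graph on three agents, and put $a_k:=(\min_i\beta_i(k))^{-1/2}$. Let $z_1(kT)=1+2a_k$ and $z_2(kT)=1+a_k$. Let $z_1=z_2=1$ at all other times, and $z_3\equiv0$. The rewards are $(1,1,0)$. In the second part of period $k$, every increment before projection is at most $-\frac32a_k\beta_i(k)\le-\frac{3}{2a_k}$. For large $k$, this sets all weights to zero. In the first part, the weights grow by $O(\max_i\alpha_i(k))$. Thus $\W(t)\to\mathbf{0}\notin\NE$.
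\end{example}

What can still be asked under ties is that $\W(t)\in\NE$ for all large $t$. We achieve this next.

\section{Lexicographic Bidding Dynamics}\label{sec:lbd}
The agents run max-consensus on an ordered set of bids. The set is chosen so that an agent can lower its offer while raising its bid.

\begin{define}[Bids]\label{def:bid}
A \emph{bid} is a non-empty, non-increasing finite list of reals. Its \emph{value} $v(b)$ is its last entry. For $z\in\mathbb{R}$, the bid $b\oplus z$ is obtained by deleting the entries of $b$ that are smaller than $z$, and then appending $z$.
\end{define}

For example, $(5,3,1)\oplus4=(5,4)$ and $(5,4)\oplus2=(5,4,2)$. The operation either extends $b$ or puts a larger number in the first deleted position. Therefore
\begin{equation}\label{eq:push}
b\oplus z\succ b,\qquad v(b\oplus z)=z .
\end{equation}
The same list update is used to compute sliding-window maxima~\cite{DL}, and the order on bids is the multiset order of~\cite{DM}.

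For each task, agent $i$ stores a weight $w_i(t)\in\{0,1\}$ and a bid $B_i(t)$, and broadcasts the bid. It starts from $w_i(0)=1$ and $B_i(0)=(z_i(0))$. For $t\ge1$,
\begin{subequations}\label{eq:lbd}
\begin{align}
A_i(t)&=\max\{B_j(s)\mid (j,s)\in\N_i(t)\},\\
w_i(t)&=\begin{cases}
1,&\text{if } z_i(t)>v(A_i(t)),\\
1,&\text{if } w_i(t-1)=1\\ &\text{and } A_i(t)=B_i(t-1),\\
0,&\text{otherwise},
\end{cases}\label{eq:w}\\
B_i(t)&=\begin{cases}
A_i(t)\oplus z_i(t),&\text{if } w_i(t)=1\\ &\text{and } z_i(t)\ne v(A_i(t)),\\
A_i(t),&\text{otherwise}.
\end{cases}\label{eq:B}
\end{align}
\end{subequations}
These are the lexicographic bidding dynamics (LBD). An agent takes the task if it can improve on the value of the largest bid it knows, and it keeps the task until it sees a larger bid. In the first case of~\eqref{eq:B}, we say that $i$ \emph{places} a bid. We write $x_i(t):=v(B_i(t))$.

The first lemma uses only~\eqref{eq:push} and the totality of the order.

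\begin{lemma}[Invariants of LBD]\label{lem:inv}
For every network and all estimates:
\begin{enumerate}
\item\label{p:mono} $B_i(t)\succeq B_j(s)$ whenever $(j,s)\reach(i,t)$;
\item\label{p:val} $x_i(t)\ge z_i(t)$, with equality if $w_i(t)=1$;
\item\label{p:cover} at every time $t$, some agent $j$ has $B_j(t)=\max_iB_i(t)$ and $w_j(t)=1$;
\item\label{p:fresh} if $t\ge F(s)$, then $x_i(t)=z_j(u)$ for some $j\in\agt$ and $u\in[s,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Properties~\ref{p:mono} and~\ref{p:val} follow directly from~\eqref{eq:push} and~\eqref{eq:lbd}.

For Property~\ref{p:cover}, let $b=\max_iB_i(t)$, and let $s\le t$ be the first time at which some agent $j$ stores $b$. Either $s=0$ or $j$ placed $b$ at time $s$. In both cases $w_j(s)=1$. For $u\in[s+1,t]$,
\[
b\preceq B_j(u-1)\preceq A_j(u)\preceq B_j(u)\preceq B_j(t)\preceq b .
\]
So the second case of~\eqref{eq:w} applies at each of these times, and $w_j(t)=1$.

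For Property~\ref{p:fresh}, note that $B_i(t)\succeq\max_jB_j(s)$. If equality holds, Properties~\ref{p:cover} and~\ref{p:val} give the claim with $u=s$. Otherwise the bid $B_i(t)$ was first placed by some agent $j$ at a time $u\in[s+1,t]$, and its value is $z_j(u)$.
\end{proof}

Weak agents may place any number of ever larger bids while a message from a strong agent is in transit. The next lemma shows that a single bid of the strong agent outranks all of them.

\begin{lemma}[Elimination of low bids]\label{lem:key}
Let $\I\subseteq\agt$ be non-empty, $\theta\in\mathbb{R}$ and $t\ge F^2(s)$. Suppose that
\[
z_j(u)<\theta\le z_i(u),\quad\forall i\in\I,\ \forall j\notin\I,\ \forall u\in[s,t].
\]
Then $x_i(t)\ge\theta$ for every $i\in\agt$.
\end{lemma}
\begin{proof}
Call a bid \emph{low} if its value is below $\theta$, and \emph{high} otherwise. Let the \emph{head} $h(b)$ be the prefix of $b$, possibly empty, formed by its entries that are at least $\theta$.

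\emph{Step (i): If $c$ is high and $b$ is low, then $c\succ b$ if and only if $c\succ h(b)$.} One direction holds because $b\succ h(b)$. Conversely, let $c\succ h(b)$. If these two lists first differ at a position inside $h(b)$, that position also shows $c\succ b$. Otherwise $h(b)$ is a proper prefix of $c$. The next entry of $c$ is at least $\theta$ and the next entry of $b$ is below $\theta$, so again $c\succ b$.

\emph{Step (ii): Every low bid stored at a time $u\le t$ has the same head as some low bid stored by time $s$.} We use induction on $u$; the case $u\le s$ is trivial. Let $u>s$ and let $B_j(u)$ be low. Lemma~\ref{lem:inv}(\ref{p:val}) gives $z_j(u)<\theta$, so $j\notin\I$. The bid $A_j(u)$ was stored at an earlier time, so it suffices to show that it is low and has the same head as $B_j(u)$.

This is clear if $B_j(u)=A_j(u)$. Otherwise $w_j(u)=1$ and $B_j(u)=A_j(u)\oplus z_j(u)$. This operation deletes and appends only entries below $\theta$, so it preserves the head. Further, by~\eqref{eq:w} and Lemma~\ref{lem:inv}(\ref{p:val}), either
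\[
v(A_j(u))<z_j(u)<\theta\quad\text{or}\quad v(A_j(u))=z_j(u-1)<\theta .
\]
The last inequality uses $u-1\ge s$. So $A_j(u)$ is low.

\emph{Step (iii): Conclusion.} Fix $a\in\I$ and let $c:=B_a(F(s))$. This bid is high by Lemma~\ref{lem:inv}(\ref{p:val}). Let $b$ be any low bid stored by time $t$. By Step~(ii), some low bid $b'$ stored by time $s$ has the same head. Lemma~\ref{lem:inv}(\ref{p:mono}) gives
\[
c\succeq b'\succ h(b')=h(b),
\]
so $c\succ b$ by Step~(i). Since $t\ge F(F(s))$, every agent has $B_i(t)\succeq c$. Hence no $B_i(t)$ is low.
\end{proof}

We can now state the main result.

\begin{theorem}[LBD reaches the Nash equilibria in two floods]\label{th:main}
Suppose Assumptions~\ref{as:sep} and~\ref{as:conn} hold, and let $\W(t)$ be generated by running~\eqref{eq:lbd} for each task. Then:
\begin{enumerate}
\item at every $t\ge0$, each task is taken by at least one agent;
\item $\W(t)\in\NE$ for all $t\ge F^2(\tau)$;
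\item if every task has a unique dominating agent, then $\W(t)$ is constant for $t\ge F^2(\tau)$, and the tasks taken form the optimal partition.
\end{enumerate}
In particular, these claims hold under Assumption~\ref{as:conv} on any fixed strongly connected digraph, where $F^2(\tau)=\tau+2d$.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:inv}(\ref{p:cover}). Fix $q$ and $t\ge F^2(\tau)$. Apply Lemma~\ref{lem:key} with $\I=\dom^q$, $\theta=\theta^q$ and $s=\tau$. Every $j\notin\dom^q$ then has $x_j^q(t)\ge\theta^q>z_j^q(t)$, so $w_j^q(t)=0$ by Lemma~\ref{lem:inv}(\ref{p:val}). Some agent takes $q$, and it must therefore be dominating. Lemma~\ref{lem:ne} now gives the second claim. If each $\dom^q$ is a singleton, the same lemma shows that $\NE$ consists of one matrix, which gives each task to its dominating agent.
\end{proof}

The values $x_i(t)$ also solve the dynamic max-consensus problem, without any separation hypothesis.

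\begin{corollary}[Tracking the maximum]\label{cor:track}
Let $t\ge F^2(s)$, and suppose that each $z_j$ stays in an interval of length $\omega$ during $[s,t]$. Then
\[
|x_i(t)-\max_jz_j(t)|\le n\omega,\quad\forall i\in\agt .
\]
Under Assumptions~\ref{as:conv} and~\ref{as:conn}, $x_i^q(t)\to\max_jf_j(q)$.
\end{corollary}
\begin{proof}
For each agent, take the smallest real interval that contains its estimates during $[s,t]$. Let $[\theta,M]$ be the rightmost connected component of the union of these intervals. Then $M-\theta\le n\omega$ and $\max_jz_j(t)\in[\theta,M]$. Let $\I$ be the set of agents whose intervals lie in this component. Lemma~\ref{lem:key} gives $x_i(t)\ge\theta$, and Lemma~\ref{lem:inv}(\ref{p:fresh}) gives $x_i(t)\le M$. For converging estimates, any $\omega>0$ works for all $t\ge F^2(s)$ once $s$ is large.
\end{proof}

The obstruction in Theorem~\ref{th:nopoint} disappears if each agent knows some eventual bound on its own error.

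\begin{corollary}[A single equilibrium under known error bounds]
Suppose Assumption~\ref{as:conn} holds. Let agent $i$ know a sequence $e_i(t)\to0$ with $|z_i^q(t)-f_i(q)|\le e_i(t)$ for all $q$ and all large $t$. Run LBD on the inputs $z_i^q(t)-e_i(t)$. Output $\widehat w_i^q(t)=1$ if $x_i^q(t)\le z_i^q(t)+e_i(t)$, and $\widehat w_i^q(t)=0$ otherwise. Then $\widehat{\W}(t)$ is eventually a constant element of $\NE$.
\end{corollary}
\begin{proof}
Fix $q$ and let $f^*=\max_jf_j(q)$. All inputs are eventually at most $f^*$. By Lemma~\ref{lem:inv}(\ref{p:fresh}), so are all the $x_i^q(t)$. Hence every dominating agent eventually outputs $1$. For $j\notin\dom^q$, Corollary~\ref{cor:track} gives $x_j^q(t)\to f^*$, whereas $z_j^q(t)+e_j(t)\to f_j(q)<f^*$. Hence $j$ eventually outputs $0$.
\end{proof}

\begin{remark}[On the implementation of LBD]
The rule~\eqref{eq:lbd} is anonymous, does not read the time, and only compares and copies estimates. An agent that receives no message and no new estimate keeps its state, so the agents may run at unrelated speeds. The prescribed initialization is used in Lemma~\ref{lem:inv}, and we do not claim recovery from corrupted states. Under ties, several dominating agents may take the same task, as Lemma~\ref{lem:ne} permits. For anonymous agents in symmetric positions, this is unavoidable.
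\end{remark}

\section{Limits on Connectivity and Time}\label{sec:limits}
We now complete the answer to the second question of Problem~\ref{prob}. The algorithms in this section may use identifiers, a common clock and messages of any size.

\begin{theorem}[Recurrent connectivity is necessary]\label{th:one}
Fix a network and an algorithm. If $s\le t<F(s)$, there is an instance with one task, a unique dominating agent, and exact estimates from time $s$ on, for which $\W(t)\notin\NE$. If $F(s)=\infty$ for some $s$, the algorithm is not sound on this network.
\end{theorem}
\begin{proof}
Choose $i\ne j$ such that $(j,s)\reach(i,t)$ fails. In one instance, let $z_i\equiv1$ and let all other estimates be zero. In a second instance, change $z_j$ to $2$ from time $s$ on. Then $w_i(t)$ is the same in both, but an NE requires $w_i=1$ in the first and $w_i=0$ in the second. If $F(s)=\infty$, one pair $(i,j)$ works for all $t\ge s$, since there are finitely many pairs and reachability persists in $t$.
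\end{proof}

Thus a sound algorithm exists on a network if and only if Assumption~\ref{as:conn} holds, and LBD is sound on all such networks.

The second flood is also necessary if messages can be lost. Let $\mathcal{G}$ be any connected undirected graph with $n\ge3$ and diameter $d$, and fix agents $i,j$ at distance $d$. Split time into blocks $[\sigma,\sigma+3d-1]$, where $\sigma$ is a multiple of $3d$. Let $\N^\infty$ be the network given by $\mathcal{G}$, except that in each block agent $i$ hears no other agent during $[\sigma+d,\sigma+2d-1]$. Let $\N^\sigma$ agree with $\N^\infty$ before time $\sigma$ and lose no message afterwards. On $\N^\sigma$, we have $F^2(\sigma)=\sigma+2d$.

\begin{theorem}[Two floods are necessary]\label{th:lower}
Let an algorithm be sound on $\N^\infty$. Then, on some $\N^\sigma$, there is an instance with one task, a unique dominating agent, and exact estimates from time $\sigma$ on, for which the algorithm has
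\[
\W\big(F^2(\sigma)-1\big)\notin\NE .
\]
\end{theorem}
\begin{proof}
Suppose not. We build converging estimates on $\N^\infty$ that contradict soundness. Let $z_i\equiv1$, and $z_l\equiv0$ for $l\ne i,j$. We define $z_j$ in stages $k\ge1$, each made of whole blocks.

Stage $k$ begins with $z_j=1+2^{-k}$. If this value were kept forever, soundness would give $w_i(t)\to0$. So we can choose a later block, starting at $\sigma_k$, such that this continuation has $w_i(t_k)<1/2$ at $t_k:=\sigma_k+2d-1$. We keep $z_j=1+2^{-k}$ before $\sigma_k$, set $z_j=1-2^{-k}$ in the chosen block, and end the stage with that block.

First consider agent $i$. The change in $z_j$ cannot reach it before time $\sigma_k+d$, and it hears nothing from then through $t_k$. So $w_i(t_k)<1/2$ still holds.

Next consider agent $j$. Compare with the execution on $\N^{\sigma_k}$ that has the same estimates up to $\sigma_k$ and keeps them constant afterwards. There $i$ is the unique dominating agent, so our supposition gives $w_j(t_k)=0$. Up to time $t_k$, the two executions have the same estimates, and their networks differ only in what $i$ receives from time $\sigma_k+d$ on. This cannot affect $j$ before time $\sigma_k+2d$. So $w_j(t_k)=0$ in our execution too.

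Finally, $z_j(t)\to1$, so the dominating agents are $i$ and $j$. Every NE gives one of them weight $1$. Hence $\dist(\W(t_k),\NE)\ge1/2$ for all $k$, a contradiction.
\end{proof}

In the instance of Theorem~\ref{th:lower}, Assumption~\ref{as:sep} holds with $\tau=\sigma$. So no algorithm satisfies Theorem~\ref{th:main} with $F^2(\tau)-1$ in place of $F^2(\tau)$.

\section{Task Allocation with Short Messages}\label{sec:short}
We turn to the third question. A bid at time $t$ can have $t+1$ entries. To shorten it, we let the agents share a clock, as in~\cite{MKM}, and fix times $0=s_0<s_1<\cdots$. \emph{Sampled LBD} is~\eqref{eq:lbd} with the inputs
\[
y_i(t):=z_i(s_k),\qquad s_k\le t<s_{k+1},
\]
in place of $z_i(t)$. One choice, which needs no knowledge of the network, is
\begin{equation}\label{eq:geo}
s_{k+1}=\lfloor(1+\eta)s_k\rfloor+1,\qquad \eta\in(0,1].
\end{equation}
With this choice, the first sampling time at or after any time $r$ is at most $(1+\eta)r$.

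Call a placement \emph{downward} if $y_i(t)<v(A_i(t))$. By~\eqref{eq:w} and Lemma~\ref{lem:inv}(\ref{p:val}), such a placement has $v(A_i(t))=y_i(t-1)$. Hence downward placements occur only at sampling times.

\begin{corollary}[Logarithmic lists]
Suppose Assumptions~\ref{as:sep} and~\ref{as:conn} hold. In sampled LBD, every bid stored before time $s_{k+1}$ has at most $k+1$ entries. If $s_k\ge\tau$, then $\W(t)\in\NE$ for all $t\ge F^2(s_k)$. With~\eqref{eq:geo}, bids have $O(\eta^{-1}\log t)$ entries, and one may take $s_k\le(1+\eta)\tau$.
\end{corollary}
\begin{proof}
A placement that is not downward deletes at least one entry. So the greatest length seen so far grows only at sampling times, and then by at most one. The inputs $y_i$ satisfy Assumption~\ref{as:sep} from time $s_k$ on, so Theorem~\ref{th:main} applies. Finally, \eqref{eq:geo} gives $s_k\ge(1+\eta)^{k-1}$ for $k\ge1$.
\end{proof}

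If flooding is not too slow, the list can be replaced by a counter, in the spirit of~\cite{AHH}. In \emph{two-number LBD}, a bid is a pair $(c,v)$ with value $v$, and pairs are ordered lexicographically. We set
\[
(c,v)\oplus z:=\begin{cases}(c,z),&\text{if } z>v,\\(c+1,z),&\text{if } z<v.\end{cases}
\]
The agents run~\eqref{eq:lbd} on the inputs $y_i$, starting from $w_i(0)=1$ and $B_i(0)=(0,y_i(0))$. Since~\eqref{eq:push} holds for every placement, Lemma~\ref{lem:inv} remains valid.

\begin{theorem}[Two numbers per task]\label{th:two}
Suppose Assumption~\ref{as:sep} holds, and let $k$ satisfy $s_k\ge\tau$ and $F^2(s_k)<s_{k+1}$. Then two-number LBD satisfies the three claims of Theorem~\ref{th:main}, with $F^2(s_k)$ in place of $F^2(\tau)$. With~\eqref{eq:geo}, such a $k$ exists whenever $F(s)-s=o(s)$. On a fixed strongly connected digraph, it can be chosen so that
\[
F^2(s_k)\le(1+\eta)\max\{\tau,\lceil2d/\eta\rceil\}+2d .
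\]
\end{theorem}
\begin{proof}
Fix a task, with threshold $\theta$, and put $t_0:=F^2(s_k)$. Let $K$ be the largest counter stored by time $s_k$. Only downward placements create larger counters, so no counter exceeds $K$ up to time $t_0$. At time $F(s_k)$, a dominating agent has counter $K$ and value at least $\theta$. Hence
\begin{equation}\label{eq:above}
B_i(t)\succeq(K,\theta),\quad\forall i\in\agt,\ \forall t\ge t_0 .
\end{equation}
We claim that, for $t\ge t_0$, every bid $b\succeq(K,\theta)$ stored by time $t$ has $v(b)\ge\theta$. This is true at $t_0$, because no counter exceeds $K$. Assume it at $t$, and let $j$ be non-dominating. By~\eqref{eq:above}, both $B_j(t)$ and $A_j(t+1)$ have value at least $\theta$. So $w_j(t)=0$ by Lemma~\ref{lem:inv}(\ref{p:val}), and then $w_j(t+1)=0$ by~\eqref{eq:w}. Thus only dominating agents place bids at time $t+1$, and these bids have value at least $\theta$. The claim follows.

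The induction also shows that non-dominating agents have weight zero from $t_0$ on. Lemmas~\ref{lem:inv}(\ref{p:cover}) and~\ref{lem:ne} then give the three claims.

With~\eqref{eq:geo}, $s_{k+1}>(1+\eta)s_k$. If $F(s)-s=o(s)$, then $F^2(s_k)=(1+o(1))s_k<s_{k+1}$ for large $k$. On a fixed digraph, $F^2(s_k)<s_{k+1}$ as soon as $\eta s_k\ge2d$.
\end{proof}

\begin{remark}[On the number of bits]
Under Assumption~\ref{as:conv}, the $k$th sample can be rounded to a multiple of $2^{-k}$, since the rounded inputs have the same limits. A bid of sampled LBD then takes $O(k^2)$ bits between $s_k$ and $s_{k+1}$, with a constant that depends on a bound for the estimates. With sparse sampling, the message length thus grows as slowly as desired, at the price of a later settling time.
\end{remark}

Some growth is unavoidable for anonymous agents. This follows from a covering argument of the type introduced in~\cite{DA}.

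\begin{lemma}[Bounded messages do not suffice]
No anonymous algorithm with finitely many possible messages is sound on all networks that satisfy Assumption~\ref{as:conn}.
\end{lemma}
\begin{proof}
Suppose there is one. For $r>0$, consider two agents $a_r,b_r$ that hear each other at every step and have constant estimates $r$ and $0$. The weight of $a_r$ tends to $1$. Take more values of $r$ than there are messages. By the pigeonhole principle, there are $r<r'$ such that $a_r$ and $a_{r'}$ broadcast the same message at infinitely many common times. Put the four agents together. At those times, deliver the message of $a_r$ to $b_{r'}$ and that of $a_{r'}$ to $b_r$, in place of the usual recipients. This network satisfies Assumption~\ref{as:conn}, and every agent receives what it received before. So the weight of $a_r$ still tends to $1$, although $a_r$ is no longer dominating.
\end{proof}

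\section{Task Allocation with Capacity Limits}\label{sec:cap}
Suppose now that agent $i$ can take at most $\kappa_i$ tasks. Call a partition \emph{feasible} if $|\V_i|\le\kappa_i$ for all $i$. The tasks no longer decouple, and the goal is to maximize $J$ over feasible partitions. We use a different method, with larger messages, in which the agents flood their samples together with a measure of how outdated these are.

Let $\z_i:=(z_i^q)_{q\in\tsk}$, and call $\pi_i^k:=(\kappa_i,\z_i(s_k))$ the $k$th \emph{profile} of $i$. The choice $s_k=k$ is allowed. For each $k$ with $s_k\le t$, agent $i$ stores and broadcasts
\begin{align*}
Z_i^k(t)&:=\{\pi_i^k\}\cup\bigcup_{(j,s)}Z_j^k(s),\\
\Delta_i^k(t)&:=\max\Big\{\|\z_i(t)-\z_i(s_k)\|_\infty,\ \max_{(j,s)}\Delta_j^k(s)\Big\},
\end{align*}
where $(j,s)$ ranges over the elements of $\N_i(t)$ with $s\ge s_k$, if there are any. Profiles carry no names, so equal profiles merge.

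A \emph{plan} of agent $i$ consists of an index $k$ and a map $\tsk\to Z_i^k(t)$ that respects the capacity in each profile. Its \emph{score} is the sum of the sampled rewards that it selects, minus $m\Delta_i^k(t)$. Agent $i$ finds a plan of largest score, by solving one transportation problem per index. It takes the tasks that this plan maps to its own profile $\pi_i^k$, and takes none if there is no plan.

\begin{theorem}[Optimal allocation under capacity limits]
Let $\Pt^*=(\V_1^*,\dots,\V_n^*)$ be feasible, and suppose that $J(\Pt)\le J(\Pt^*)-\rho$ for some $\rho>0$ and every other feasible $\Pt$. Suppose that all errors are at most $\varepsilon<\rho/(4m)$ from time $s_k$ on. Then, for all $t\ge F(s_k)$, each agent $i$ takes exactly $\V_i^*$.
\end{theorem}
\begin{proof}
Fix $i$ and $t\ge F(s_k)$. Then $Z_i^k(t)$ contains the $k$th profile of every agent, and $\Delta_i^k(t)\le2\varepsilon$. Two agents with non-empty parts in $\Pt^*$ have different $k$th profiles. Otherwise, exchanging their parts would give another feasible partition and lose at most $2m\varepsilon<\rho$. So $\Pt^*$ defines a plan of index $k$, with score at least $J(\Pt^*)-3m\varepsilon$.

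Let $l$ be the index of the plan that $i$ chooses. We claim that
\begin{equation}\label{eq:discount}
z_j^q(s_l)-\Delta_i^l(t)\le f_j(q)+\varepsilon,\quad\forall j\in\agt,\ \forall q\in\tsk .
\end{equation}
For $l\ge k$, this follows from the error bound. For $l<k$, the relation $(j,s_k)\reach(i,t)$ gives $\Delta_i^l(t)\ge z_j^q(s_l)-z_j^q(s_k)$, and we use the error bound at time $s_k$.

Replace each profile in $Z_i^l(t)$ by one agent that has it, choosing $i$ for $\pi_i^l$. Different profiles give different agents, so the chosen plan becomes a feasible partition $\Pt$. The part of $i$ in $\Pt$ is the set of tasks that $i$ takes. By~\eqref{eq:discount}, $J(\Pt)$ is at least the score minus $m\varepsilon$. Hence
\[
J(\Pt)\ge J(\Pt^*)-4m\varepsilon>J(\Pt^*)-\rho ,
\]
and so $\Pt=\Pt^*$.
\end{proof}

\begin{remark}[On the price of ties]
Under Assumptions~\ref{as:conv} and~\ref{as:conn}, this method reaches any unique constrained optimum in finite time. With $s_k=k$ and $\kappa_i=m$, it solves the unconstrained problem without ties one flood after the estimates become accurate, which matches Theorem~\ref{th:one}. The second flood in Theorem~\ref{th:lower} is therefore the cost of remaining sound when ties are possible.
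\end{remark}

\section{A Worked Example}
Take two agents that hear each other at every step, so $d=1$. Let $z_1\equiv2$, $z_2(0)=3$, and $z_2(t)=1/t$ for $t\ge1$. Agent $1$ is dominating and $\tau=1$. Table~\ref{tab:run} lists the first steps of~\eqref{eq:lbd}. The bid $(3,2)$ exceeds every bid $(3,1,\frac12,\dots)$ that agent $2$ could go on to place. The weights settle exactly at time $\tau+2d=3$.

The table also shows what happens if pairs are used without sampling. For all $t\ge2$, the two bids are $(t-1,2)$ and $(t,1/t)$. Agent $2$ stays one count ahead and never gives up the task. This is the behavior that Lemma~\ref{lem:key} rules out for lists.

\begin{table}[h]
\centering
\caption{Bids and weights in the worked example}
\label{tab:run}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c||c|c|c||c|c|c|}\hline
&\multicolumn{3}{c||}{LBD}&\multicolumn{3}{c|}{Pairs, no sampling}\\ \hline
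$t$&$B_1$&$B_2$&$(w_1,w_2)$&$B_1$&$B_2$&$(w_1,w_2)$\\ \hline\hline
0&$(2)$&$(3)$&$(1,1)$&$(0,2)$&$(0,3)$&$(1,1)$\\ \hline
1&$(3)$&$(3,1)$&$(0,1)$&$(0,3)$&$(1,1)$&$(0,1)$\\ \hline
2&$(3,2)$&$(3,1,\frac12)$&$(1,1)$&$(1,2)$&$(2,\frac12)$&$(1,1)$\\ \hline
3&$(3,2)$&$(3,2)$&$(1,0)$&$(2,2)$&$(3,\frac13)$&$(1,1)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
We determined the networks on which agents with converging reward estimates can reach the equilibria of the task allocation game. One anonymous, parameter-free rule works on all of them. It handles ties, never leaves a task unassigned, and settles in two flooding times, which is optimal in the worst case.

Two questions remain open. The first is the smallest message length with which the exact bound $F^2(\tau)$ can be attained. The second is how to treat capacity limits when the optimum is not unique, where some way of breaking symmetry is needed.

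\end{document}
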